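# Beyond Regular Errors: Optimal Conditional Prediction Intervals in Location–Scale Models via Residual Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-based conformal methods aim for the shortest interval with the required coverage at each covariate value. Their guarantees assume a regular error density and are limited by the error in estimating the regression function. We show that neither limitation is intrinsic. Let $Y=\mu(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$, the covariate density is bounded above and below on $[0,1]^d$, and $\mu$ lies in a known $\beta$-Hölder ball. For constant scale and every error law with a bounded median, we construct a band that, with high probability, has conditional coverage at least $1-\alpha>1/2$ at every $x$. Its length equals the oracle shortest length up to a perturbation $\Delta_n$ of the level and the length. For $\beta<d$, $\Delta_n\asymp(\log n/n)^{\beta/(\beta+d)}$, which is minimax optimal. For $\beta\ge d$, the rate is parametric up to logarithms. For an unknown $\gamma$-Hölder scale bounded away from zero and errors with bounded fourth moment, the minimax rate is $n^{-\beta/(\beta+d)}+n^{-\gamma/(2\gamma+d)}$ up to logarithms. We also treat vector responses with a bounded error density and $\beta\le1$. The procedures are not claimed to be computationally efficient.

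## 1 Introduction

Split conformal prediction guarantees marginal coverage under exchangeability [Lei et al., 2018]. Coverage at a given covariate value cannot be guaranteed by informative intervals without assumptions [Vovk, 2012, Barber et al., 2021]. It is therefore natural to ask which structural assumptions make conditional coverage easier, and by how much.

Li and He [2026] argue that one should remove location and scale first and then learn the shape of the standardized residuals. Their RLR-CHR intervals converge uniformly to the oracle shortest length. In the location–scale model, their result assumes a bounded error density, a unique shortest interval with Lipschitz endpoints, and uniformly consistent histogram intervals. The bound contains a localization term of order at least $n^{-1/4}$, and it contains the location error at first order. For a $\beta$-Hölder location and Gaussian errors, the latter is at least of order $n^{-\beta/(2\beta+d)}$ [Stone, 1982]. The analysis thus leaves open whether separating location from scale improves the attainable rate, and whether any regularity of the errors is needed.

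In this paper, we answer both questions. A shortest interval is insensitive to a shift unless the error density changes sharply near its endpoints. When the density does change sharply, that feature reveals the location with high precision. We show that these two effects balance for every error law at the rate $n^{-\beta/(\beta+d)}\vee n^{-1/2}$. Our procedure, residual alignment, chooses a location function whose local residual distributions agree across the covariate space.

We assume throughout that errors are independent of covariates, the design density is bounded above and below on a cube, and the Hölder constants are known. The main contributions are as follows:

- **Method.** We introduce paired tests of local residual distributions and use them to fit the location. The resulting band needs no density, moment, symmetry or uniqueness condition on the errors when the scale is constant or an estimate of it is supplied.
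- **Theory.** We prove a finite-sample guarantee that holds conditionally on the data and simultaneously at all test points. We give lower bounds that match exactly for constant scale and $\beta<d$, and up to logarithms otherwise. With an unknown scale and bounded fourth moments, only the scale contributes the usual nonparametric rate.
- **Vector responses.** For additive errors with a bounded density and $\beta\le1$, we obtain the same exponent for ellipsoids and boxes of bounded diameter.

### 1.1 Related work

Lei and Wasserman [2014] and Sesia and Romano [2021] study oracle efficiency through estimates of the conditional distribution. Ohn [2026] develops a minimax theory for conformal highest-density sets over smoothness classes. Conrad et al. [2026] and Min et al. [2026] give finite-sample bounds for localized calibration, in which the score-estimation error enters linearly. These results, like the general theorems of Li and He [2026], cover models outside the location–scale family. We use that family to obtain a faster rate without regularity of the errors. Our coverage requirement is that of a simultaneous tolerance band [Lieberman and Miller, 1963].

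The exponent $\beta/(\beta+d)$ is known from regression with one-sided errors [Korostelev and Tsybakov, 1993, Jirak et al., 2014] and from empirical processes indexed by sets with Hölder boundaries [Dudley, 1982]. For regular error laws, the location itself cannot be estimated at this rate; see also Zhao and Yang [2023]. Kao et al. [2024], Compton and Schramm [2026] and Young et al. [2026] adapt location or regression estimates to unknown errors. Our target is the prediction interval, for which one rate holds over all error laws.

We use several established ideas. Fitting by multiscale checks on residuals goes back to Davies and Kovac [2001], and our choice of scale follows Lepski [1990]. Shortest empirical intervals are studied by Grübel [1988] and Polonik and Yao [2000]. The second-order effect of the mean on a variance estimate is due to Hall and Carroll [1989].

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

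## 2 Methodology

### 2.1 Background

We observe i.i.d. copies of $(X,Y)$, where

$$Y=\mu(X)+\sigma(X)\varepsilon .$$

Fix $L\ge9$. Let $\mathcal H^\beta(L)$ contain the functions on $[0,1]^d$ whose partial derivatives of order less than $\beta$ are bounded by $L$, with those of order $\lceil\beta\rceil-1$ being Hölder of exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Norms of vectors are maximum norms.

**Assumption 1.** The covariate has a density with values in $[1/L,L]$ on $[0,1]^d$, and $\mu\in\mathcal H^\beta(L)$. The error $\varepsilon$ is independent of $X$ and has a median in $[-L,L]$.

**Assumption 2.** We are given, independently of the sample, a function $\hat\sigma\in\mathcal H^\beta(L)$ with $\hat\sigma\ge1/L$ and a number $r\le1/2$ such that $\|\sigma/\hat\sigma-1\|_\infty\le r$.

For constant scale, absorb $\sigma$ into $\varepsilon$ and take $\hat\sigma=1$, $r=0$. Let $L^*_\alpha(x)$ be the smallest length of a closed interval with probability at least $1-\alpha$ for $Y$ given $X=x$. For a data-dependent set $\widehat C$, write

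$$\operatorname{cov}(\widehat C,x)=\mathbb P\{\mu(x)+\sigma(x)\varepsilon\in\widehat C(x)\mid\text{data}\},$$

where $\varepsilon$ is a new error.

### 2.2 The proposed residual alignment approach

#### 2.2.1 Standardization and resolution levels

The standardized response is

$$R=Y/\hat\sigma(X)=m(X)+\{1+b(X)\}\varepsilon,\qquad m=\mu/\hat\sigma,\quad \|b\|_\infty\le r.$$

Here $m\in\mathcal G:=\mathcal H^\beta(L_1)$ for some $L_1\ge L$ depending only on $(d,\beta,L)$.

The procedure uses small constants $\kappa,c_\kappa$ and large constants $A,K$, all depending only on $(d,\beta,L)$. Define

$$t_0=A\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+d)},\qquad t_j=2^jt_0,\qquad h_j=c_\kappa t_j^{1/\beta},\qquad \eta_j=2^{j(1-d/\beta)/2}t_0+Ar .$$

The levels are $j=0,\dots,j_{\max}$, where $j_{\max}$ is the last index with $t_j\le1$. Put $\bar\eta=\sum_j\eta_j$. At level $j$, we examine residuals at resolution $t_j$, within cubes of side $h_j$, with tolerance $\eta_j$.

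A *grid cube* is a cube in $[0,1]^d$ whose lower corner lies in $n^{-2/(\beta\wedge1)}\mathbb Z^d$. Let $\mathcal P$ be the finite set of polynomials of degree less than $\beta$ with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. For $g\in\mathcal G$ and a grid cube $B$ of side $h_j$, let $g_B$ be the first member of $\mathcal P$, in a fixed order, that is within $\kappa t_j$ of $g$ on $B$.

#### 2.2.2 Paired residual tests

Write $\langle y\rangle=1+|y|$. Let $k(u)=e^{-u}/(1+e^{-u})^2$ be the logistic density, and put $k_t(u)=k(u/t)/t$. A *test at level* $j\ge1$ consists of:

- two grid cubes $B$ and $B'=B+z$ of side $h_j$;
- an integer $y$ with $\langle y\rangle\le t_j/\eta_j$;
- a polynomial $p\in\mathcal P$ with $|p-y|\le3L_1$ on $B$.

For $c\in\kappa t_j\mathbb Z$, let $B_c=\{x\in B:c\le p(x)<c+\kappa t_j\}$. Pair as many sample covariates in $B_c$ with covariates in $B_c+z$ as possible, in order of their indices. Collecting all bins gives triples $(i_l,i'_l,c_l)$, $l=1,\dots,N$. For a candidate $g\in\mathcal G$, compute

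$$U=\frac1N\sum_l k_{t_j}\big(R_{i_l}-g_B(X_{i_l})-c_l\big),\qquad U'=\frac1N\sum_l k_{t_j}\big(R_{i'_l}-g_{B'}(X_{i'_l})-c_l\big).$$

The candidate passes if $N=0$ or

$$t_j|U-U'|\le\sqrt\kappa\,\eta_j\{1+\langle y\rangle(U+U')\}.\tag{1}$$

The polynomial $p$ lets the window move with the covariate. This allows a test to follow a narrow feature of the error law even when $g-m$ varies quickly across the cube.

We choose $\hat g\in\mathcal G$ to pass every test at levels $1,\dots,j$ for the largest possible $j$. Candidates enter only through the polynomials $g_B$, so this is a search over a fixed finite set of representatives.

#### 2.2.3 Calibration

On a second sample, let $\widehat\Pi$ be the empirical law of $R_i-\hat g(X_i)$. For an interval $I$, let $I^{+s}$ denote its enlargement by $s$ at both ends.

> **Algorithm 1** (Residual alignment)
>
> **Input:** two samples of size $n$; $\hat\sigma$, $r$, $\beta$, $L$; a level $\alpha$.
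>
> 1. Compute $\hat g$ from the first sample using the tests (1).
> 2. Among the shortest closed intervals with $\widehat\Pi(I)\ge1-\alpha+K\bar\eta$, choose one, $\hat I$, with the largest $\widehat\Pi(I)$.
> 3. Set $s=K\bar\eta(1+|\hat I|)$.
>
> **Return** $\widehat C_\alpha(x)=\hat\sigma(x)\{\hat g(x)+\hat I^{+s}\}$.

## 3 Theoretical results

We first give the guarantee for a supplied scale, then treat an unknown scale and prove optimality. Define

$$\psi_n=\begin{cases}(\log n/n)^{\beta/(\beta+d)},&\beta<d,\\ (\log n)^{3/2}n^{-1/2},&\beta=d,\\ (\log n/n)^{1/2},&\beta>d.\end{cases}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $n\ge3$. There is a constant $C$ depending only on $(d,\beta,L)$ such that, with $\Delta_n=C(\psi_n+r\log n)$, the following holds with probability at least $1-n^{-2}$. For all $x\in[0,1]^d$ and all $\alpha\in(\Delta_n,1/2)$,*

$$\operatorname{cov}(\widehat C_\alpha,x)\ge1-\alpha,\qquad |\widehat C_\alpha(x)|\le(1+\Delta_n)L^*_{\alpha-\Delta_n}(x)+\Delta_n .\tag{2}$$

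The constant does not depend on the error law, which may be discrete, singular, multimodal or heavy-tailed.

The theorem can be understood as follows. A cube of side $t^{1/\beta}$ contains about $nt^{d/\beta}$ observations. It therefore measures the mass of a window of width $t$ to precision about $(t^{1-d/\beta}/n)^{1/2}$. Suppose $\hat g-m$ oscillates by $T$. The tests then force the error distribution function to be nearly affine on intervals of length $T$. A shortest interval cannot gain mass by translation, so the slopes at its two ends nearly agree. Its coverage is then nearly unchanged by any shift of size $T$, even if $T$ is much larger than $\Delta_n$.

**Remark 1.** If $\alpha\mapsto L^*_\alpha(x)$ is Lipschitz near the target, uniformly in $x$, as under condition (E3) of Li and He [2026], then (2) gives $0\le|\widehat C_\alpha(x)|-L^*_\alpha(x)=O(\Delta_n)$ uniformly in $x$. If $\varepsilon$ has a bounded density, its concentration function is Lipschitz. For fixed $\alpha$, (2) then also gives $\sup_x|\operatorname{cov}(\widehat C_\alpha,x)-(1-\alpha)|=O(\Delta_n)$.

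**Remark 2.** Marginal validity outside the model can be retained. For a fixed $\alpha\in(2\Delta_n,1/2)$, apply split conformal prediction to $n$ further observations, using the distance from $y$ to $\widehat C_{\alpha-\Delta_n}(x)$ as the score. The result has marginal coverage at least $1-\alpha$ for exchangeable data. Under Assumptions 1 and 2, we have $\Delta_n\ge3\sqrt{\log n/n}$, so Hoeffding's inequality shows that the conformal quantile is zero except with additional probability $n^{-2}$. Thus (2) holds with $2\Delta_n$.

We next estimate the scale.

**Theorem 2.** *Suppose Assumption 1 holds, $\sigma\in\mathcal H^\gamma(L)$, $\sigma\ge1/L$, $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2=1$ and $\mathbb E\varepsilon^4\le L$. For $n\ge3$, there is a procedure based on $4n$ observations that satisfies (2), for all $x$ and all $\alpha\in(\Delta_n,1/2)$, with probability at least $1-1/n$. Here*

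$$\Delta_n=C(\log n)^2\big\{n^{-\beta/(\beta+d)}+n^{-\gamma/(2\gamma+d)}\big\},$$

*and $C$ depends only on $(d,\beta,\gamma,L)$.*

For the lower bounds, fix $\alpha\in(0,1/2)$ and allow arbitrary measurable prediction sets. Call a procedure *$\delta$-accurate* over a class if, for each distribution in the class, with probability at least $2/3$,

$$\operatorname{cov}(\widehat C,x)\ge1-\alpha-\delta\quad\text{and}\quad|\widehat C(x)|\le(1+\delta)L^*_{\alpha-\delta}(x)+\delta\quad\text{for all }x .$$

**Theorem 3.** *Let $X$ be uniform. There is $c>0$, depending only on $(\alpha,d,\beta,\gamma)$, such that for large $n$ every $\delta$-accurate procedure based on $n$ observations satisfies:*

*(a) $\delta\ge c(\log n/n)^{\beta/(\beta+d)}$ over $\mu\in\mathcal H^\beta(L)$, with $\sigma=1$ and $\varepsilon+1\sim\mathrm{Exp}(1)$;*

*(b) $\delta\ge cn^{-1/2}$ over centered normal errors with standard deviation in $[1,2]$, with $\mu=0$ and $\sigma=1$;*

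*(c) $\delta\ge c(\log n/n)^{\gamma/(2\gamma+d)}$ over $\sigma\in\mathcal H^\gamma(L)$ with $\sigma\ge1$, with $\mu=0$ and $\varepsilon\sim N(0,1)$.*

**Remark 3.** For constant scale and $\beta<d$, Theorems 1 and 3 determine the minimax rate, including its logarithm. Theorem 2 is optimal up to logarithms. In particular, the unknown location costs at most logarithmic factors once $1/\beta\le1/\gamma+1/d$. If location and scale are only known to share the smoothness $\beta$, part (c) forces the slower rate $n^{-\beta/(2\beta+d)}$. This comparison measures the gain from treating them separately.

A simpler argument applies to vector responses when the location is at most Lipschitz.

**Theorem 4.** *Let $Y=\mu(X)+\varepsilon\in\mathbb R^q$, with $X$ as in Assumption 1 and each coordinate of $\mu$ in $\mathcal H^\beta(L)$, $\beta\le1$. Let $\varepsilon$ be independent of $X$ with a density bounded by $L$. Let $\mathcal S$ be the family of ellipsoids, or of axis-parallel boxes, of diameter at most $L$. For each $\alpha\in(0,1)$ and all large $n$, there is a procedure based on $n$ observations such that, with probability at least $1-1/n$, for all $x$,*

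$$\operatorname{cov}(\widehat C,x)\ge1-\alpha,\qquad \operatorname{vol}\widehat C(x)\le\frac1n+\inf\big\{\operatorname{vol}S:S\in\mathcal S,\ \mathbb P(\varepsilon\in S)\ge1-\alpha+C\psi_n\log n\big\}.$$

*The constant $C$ depends only on $(d,q,\beta,L)$.*

## 4 Conclusion

In the location–scale model, the shortest conditional interval can be learned faster than the regression function can in general. The location contributes the rate $n^{-\beta/(\beta+d)}$ whatever the error law, while an unknown scale contributes the usual nonparametric rate.

Several questions remain. The search in Algorithm 1 may take exponential time, and its constants are not tuned for practice. The results allow atoms in the error law, but not an atom at a fixed response value as in the zero-inflated data of Li and He [2026], which falls outside the model. We also leave open the remaining logarithmic gaps and the case of vector responses with $\beta>1$.

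## A Technical details and proofs

### A.1 Setup and notation

In Sections A.1–A.3, $C$ denotes constants depending only on $(d,\beta,L)$, and not on $\kappa,A,K$. We choose $\kappa$ first, then $c_\kappa\le1/2$, then $A$, then $K$. We may assume that $n$ is large and $t_0\le1$. Otherwise, enlarging the constant in Theorem 1 makes $\Delta_n\ge1/2$. Write $\operatorname{osc}D=\max D-\min D$.

We have $t_0\ge1/n$, $t_j/\eta_j\le\sqrt n$ and $\eta_{j-1}\le C\eta_j$. Let $\eta_j^\circ=\eta_j-Ar$, so that $\eta^\circ_j\le t_j$. Direct substitution gives $nt_j^{d/\beta}\ge A(\log n)\,t_j/(\eta_j^\circ)^2$, and hence

$$nt_j^{d/\beta}\ge A\log n\cdot\max\{t_j/\eta_j^2,\ 1/\eta_j,\ 1/t_j\}.\tag{3}$$

Summing the tolerances shows that, for large $A$,

$$\max\{t_0,\ r,\ 3\sqrt{\log n/n}\}\le\bar\eta\le C_A(\psi_n+r\log n),$$

where $C_A$ also depends on $A$.

For small $c_\kappa$, Taylor's theorem and rounding give the following fact. If $\phi\in\mathcal H^\beta(2L_1)$ and $|y|\le\sqrt n$, then $y+\phi$ is within $\kappa t_j$ of a member of $\mathcal P$ on any cube of side $h_j$. In particular, $g_B$ is well defined.

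Let $\rho(u)=(2\pi)^{-1}\operatorname{sech}(u/2)$ and $\rho_t(u)=\rho(u/t)/t$. The characteristic functions of $k$ and $\rho$ are $\pi\xi/\sinh(\pi\xi)$ and $1/\cosh(\pi\xi)$. Therefore

$$k_{2t}=k_t*\rho_t .$$

Also $|k'|\le k$, $|\rho'|\le\rho/2$, $|u|k(u)\le1/4$ and $|u|\rho(u)\le1$. Define

$$f_j(y)=\mathbb E\,k_{t_j}(y-\varepsilon),\qquad F_j(y)=\int_{-\infty}^yf_j,\qquad V_j(y)=1+\langle y\rangle f_j(y).$$

Then $f_{j+1}=f_j*\rho_{t_j}$, and

$$|f_j'|\le f_j/t_j,\qquad V_j(y+u)\le(1+|u|)e^{|u|/t_j}V_j(y).\tag{4}$$

Call level $j$ *flat* if $t_j^2|f_j'(y)|\le\eta_jV_j(y)$ for all $y$. Level $0$ is flat, by (4) and $\eta_0\ge t_0$.

### A.2 Auxiliary lemmas

**Lemma 1.** *(a) $V_j*\rho_{t_j}\le2V_{j+1}$.*

*(b) If level $j-1$ is flat, then $t_j^2|f_j'|+t_j^3|f_j''|\le C\eta_jV_j$.*

*(c) If $|b|\le r$ and $r|y|\le t_j$, then $t_j|\mathbb E\,k_{t_j}(y-(1+b)\varepsilon)-f_j(y)|\le CrV_j(y)$.*

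*Proof.* For (a), use $\langle y-u\rangle\le\langle y\rangle+|u|$, $|u|\rho_t(u)\le1$ and $\int f_j=1$.

For (b), write $f_j'=f_{j-1}'*\rho_{t_{j-1}}$ and $f_j''=f_{j-1}'*(\rho_{t_{j-1}})'$. Now apply flatness, $|\rho'|\le\rho/2$ and (a).

For (c), put $t=t_j$ and $\phi(\theta)=\mathbb E\,k((y-\theta\varepsilon)/t)$ for $\theta\in[1/2,3/2]$. Since $|\varepsilon|\le2|y|+2|y-\theta\varepsilon|$, we have $|\phi'|\le2|y|\phi/t+1/2$. Grönwall's inequality and $r|y|\le t$ give $|\phi(1+b)-\phi(1)|\le Cr\{1+|y|\phi(1)/t\}$. Finally, $\phi(1)=tf_j(y)$. ∎

The next lemma finds two cubes on which a function differs by a prescribed constant, even if it is steep on both.

**Lemma 2.** *Let $D\in\mathcal H^\beta(2L_1)$, $\operatorname{osc}D\ge t_j$ and $0<u\le t_j/2$. For sufficiently small $c_\kappa$, there are grid cubes $B$ and $B+z$ of side $h_j$ such that $|D(x+z)-D(x)-u|\le\kappa t_j$ on $B$.*

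*Proof.* Write $t=t_j$. Among all $(x_0,z)$ with $D(x_0+z)-D(x_0)=u$, choose one minimizing $\|z\|$. One half of the segment from a minimizer to a maximizer of $D$ has increment at least $u$. Hence such a pair exists, and $\|z\|\le1/2$.

The function $\xi(x)=D(x+z)-D(x)$ is defined on a box with sides at least $1/2$. We have $|\xi|\le u$ there. Otherwise, a shorter segment, suitably oriented, would have increment $u$.

Take a cube $Q$ in this box that contains $x_0$ and has side $H=t^{1/\beta}/2$. The Taylor polynomial of $\xi$ at $x_0$ is within $Ct$ of $\xi$ on $Q$, and so is bounded there by $Ct$. By equivalence of norms on polynomials of bounded degree, its gradient on $Q$ is at most $Ct/H$. On a subcube of side $h_j$ containing $x_0$,

$$|\xi(x)-u|\le Cth_j/H+Ch_j^\beta\le\kappa t/2 .$$

Rounding the corners of this subcube and its translate down to the grid adds an error of at most $Cn^{-2}\le\kappa t/2$. ∎

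For a test at level $j$ and a candidate $g\in\mathcal G$, put

$$y_l=c_l+g_B(X_{i_l})-m(X_{i_l}),\qquad y_l'=c_l+g_{B'}(X_{i_l'})-m(X_{i_l'}).$$

Let $\Phi$ and $\Phi'$ be the averages of $f_j(y_l)$ and $f_j(y_l')$. Define

$$W=1+\langle y\rangle(\Phi+\Phi'),\qquad \widehat W=1+\langle y\rangle(U+U').$$

All $y_l,y_l'$ lie within $6L_1$ of $y$, so $\langle y_l\rangle$ and $\langle y_l'\rangle$ are within constant factors of $\langle y\rangle$.

**Lemma 3.** *Let $\kappa\le1/12$ and let $A$ be large. With probability at least $1-2n^{-3}$, for all tests and all $g\in\mathcal G$, we have $N\ge1$ and*

$$t_j|(U-U')-(\Phi-\Phi')|\le6\kappa\eta_jW,\qquad W/2\le\widehat W\le2W .$$

*Proof.* There are polynomially many tests, bins and polynomials. By Chernoff's inequality and a union bound, with probability at least $1-n^{-3}$ each of the sets $B_c$ and $B_c+z$ contains at least $n|B_c|/(2L)-C\log n$ covariates. A test has at most $C/(\kappa t_j)$ nonempty bins. By (3), for large $A$,

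$$N\ge \frac{nh_j^d}{2L}-\frac{C\log n}{\kappa t_j}\ge \frac{nh_j^d}{4L}.$$

Condition on the covariates, fix a test and a polynomial $g_B$, and let $\bar U$ be the conditional mean of $U$. The summands of $t_jU$ are independent and lie in $[0,1/4]$. Bernstein's inequality, a union bound and (3) give, with probability at least $1-n^{-3}$,

$$t_j|U-\bar U|\le C\sqrt{\frac{t_j\bar U\log n}{N}}+\frac{C\log n}{N}\le\kappa\eta_j(1+\bar U)$$

for all these choices, and likewise for $U'$.

The $l$th summand of $U$ is $k_{t_j}(y_l-\{1+b(X_{i_l})\}\varepsilon_{i_l})$. Moreover, $r|y_l|\le Crt_j/\eta_j\le t_j$ for large $A$. Lemma 1(c) and $r\le\eta_j/A$ therefore give

$$t_j|\bar U-\Phi|\le\kappa\eta_j(1+\langle y\rangle\Phi).$$

Since $\eta_j\langle y\rangle\le t_j$, this implies $1+\bar U\le2(1+\langle y\rangle\Phi)$. Consequently,

$$t_j|U-\Phi|\le3\kappa\eta_j(1+\langle y\rangle\Phi),\qquad \langle y\rangle|U-\Phi|\le3\kappa(1+\langle y\rangle\Phi).$$

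Adding the corresponding bounds for $U'$ proves both claims. ∎

**Lemma 4.** *Let $\kappa$ be sufficiently small. On the event of Lemma 3, there is $J\le j_{\max}$ such that levels $0,\dots,J$ are flat and $\operatorname{osc}(\hat g-m)\le8L_1t_J$.*

*Proof.* If all levels are flat, take $J=j_{\max}$ and use $t_J>1/2$ and $\operatorname{osc}(\hat g-m)\le4L_1$. Otherwise, let $j$ be the first level that is not flat.

*Step 1: the true location passes levels $1,\dots,j$.* Consider a test at a level $i\le j$, with $g=m$. Then $|y_l-y_l'|\le2\kappa t_i$. Level $i-1$ is flat, so Lemma 1(b) and (4) give

$$t_i|f_i(y_l)-f_i(y_l')|\le C\kappa\eta_iV_i(y_l).$$

Averaging and applying Lemma 3, we obtain $t_i|U-U'|\le C\kappa\eta_i\widehat W$. This implies (1) for small $\kappa$. By its definition, $\hat g$ also passes all these levels.

*Step 2: a large oscillation fails at level $j$.* Write $t=t_j$, and choose $y^*$ with $t^2|f_j'(y^*)|>\eta_jV_j(y^*)$. By (4), $\langle y^*\rangle<t/\eta_j$. Put $V=V_j(y^*)$. On $[y^*-t,y^*+t]$, Lemma 1(b) and (4) give

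$$t^2|f_j'|+t^3|f_j''|\le C\eta_jV .$$

By Taylor's theorem, there is $c_1\in(0,1/2]$, depending only on $(d,\beta,L)$, such that

$$t|f_j(y^*+c_1t)-f_j(y^*)|\ge c_1\eta_jV/2 .$$

Suppose $D=\hat g-m$ has $\operatorname{osc}D\ge t$. Take $B$ and $B'$ from Lemma 2 with $u=c_1t$. Choose $p\in\mathcal P$ within $\kappa t$ of $y^*-D$ on $B$, and obtain $y$ by rounding $y^*$ toward zero. These choices define a test.

For $x\in B_c$, we have $|c+D(x)-y^*|\le2\kappa t$. Both $X_{i_l}$ and $X_{i_l'}-z$ lie in $B_{c_l}$. Hence

$$|y_l-y^*|\le3\kappa t,\qquad |y_l'-y^*-c_1t|\le4\kappa t .$$

It follows that $W\le CV$ and $t|\Phi-\Phi'|\ge(c_1/2-C\kappa)\eta_jV$. By Lemma 3,

$$t|U-U'|\ge(c_1/2-C\kappa)\eta_jV>\sqrt\kappa\,\eta_j\widehat W$$

for small $\kappa$. This contradicts Step 1. Thus $\operatorname{osc}D<t_j$, and we take $J=j-1$. ∎

**Lemma 5.** *Suppose levels $0,\dots,J$ are flat, and fix $\Lambda\ge1$. For all $y$ and $|u|\le\Lambda t_J$, both $\mathbb P(\varepsilon\le y+u)$ and $\mathbb P(\varepsilon<y+u)$ are within $C_\Lambda\bar\eta V_J(y)$ of $F_J(y)+uf_J(y)$. Here $C_\Lambda$ depends only on $\Lambda$.*

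*Proof.* Put $w=y+u$. Since $\rho$ is symmetric and comparable to $e^{-|v|/2}$,

$$\int_{|v|}^\infty\rho_t(s)\,ds\le Ct\rho_t(v),\qquad\int_{|v|}^\infty(s-|v|)\rho_t(s)\,ds\le Ct^2\rho_t(v),$$

with absolute constants. Apply Taylor's formula with integral remainder to $f_{j+1}=f_j*\rho_{t_j}$ and $F_{j+1}=F_j*\rho_{t_j}$, using that $\rho$ has mean zero for the latter. For $j<J$, flatness and Lemma 1(a) give

$$t_j|f_{j+1}-f_j|+|F_{j+1}-F_j|\le Ct_j^2\,|f_j'|*\rho_{t_j}\le C\eta_jV_{j+1}.\tag{5}$$

Let $j_0$ be the first $j\le J$ with $t_j\ge\bar\eta\langle w\rangle$, or $J$ if there is none. Since $t_0\le\bar\eta$, we have $t_{j_0}\le2\bar\eta\langle w\rangle$. For $j_0\le j<J$, (5) gives

$$V_j(w)\le(1+C\eta_j/\bar\eta)V_{j+1}(w).$$

Thus $V_j(w)\le CV_J(w)$ for $j_0\le j\le J$. Summing (5) yields $|F_{j_0}(w)-F_J(w)|\le C\bar\eta V_J(w)$.

The logistic tail satisfies $\int_{|v|}^\infty k\le2k(v)$. So both probabilities in the statement differ from $F_{j_0}(w)$ by at most

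$$2t_{j_0}f_{j_0}(w)\le4\bar\eta V_{j_0}(w)\le C\bar\eta V_J(w).$$

Finally, (4) gives $V_J(w)\le C_\Lambda V_J(y)$. Flatness of level $J$ gives $|F_J(w)-F_J(y)-uf_J(y)|\le C_\Lambda\eta_JV_J(y)$. ∎

### A.3 Proof of Theorem 1

Condition on the first sample and work on the event of Lemma 3. Take $J$ from Lemma 4, and set

$$D=\hat g-m,\qquad T=16L_1t_J,\qquad \bar D=\mathbb ED(X),\qquad\tilde D=D-\bar D .$$

Then $\operatorname{osc}D\le T/2$ and $\|\tilde D\|_\infty\le T/2$.

Let $\Pi_x$ be the law of $Z_x=\{1+b(x)\}\varepsilon-D(x)$, and let $\Pi$ be its average over $X$. Thus $\operatorname{cov}(\widehat C_\alpha,x)=\Pi_x(\hat I^{+s})$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] shows that, with probability at least $1-n^{-3}$,

$$|\widehat\Pi(I)-\Pi(I)|\le\bar\eta\quad\text{for all intervals }I .$$

Work on this event as well, and take $\Delta_n\ge3K\bar\eta$. Nothing so far depends on $\alpha$.

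*Step 1: an expansion for intervals.* Let $I=[a,a']$ and $\Omega=1+|I|$. Suppose $|a|,|a'|\le C\Omega$ and $\bar\eta\Omega\le T$. Put

$$M=f_J(a+\bar D),\qquad M'=f_J(a'+\bar D),\qquad p_I=F_J(a'+\bar D)-F_J(a+\bar D).$$

For $|u|\le T$, the event $Z_x\le a'+u$ is the event

$$\varepsilon\le(a'+\bar D)+u+\tilde D(x)+\theta,\qquad\text{where }|\theta|\le Cr\Omega\le C\bar\eta\Omega\le CT .$$

The left endpoint is treated in the same way. By Lemma 5, for $|u|,|u'|\le T$ with $a+u\le a'+u'$,

$$\big|\Pi_x([a+u,a'+u'])-p_I-M'\{u'+\tilde D(x)\}+M\{u+\tilde D(x)\}\big|\le\mathcal E,\tag{6}$$

where $\mathcal E=C\bar\eta\{1+\Omega(M+M')\}\ge\bar\eta$. Averaging over $X$ gives (6) for $\Pi$, without the terms in $\tilde D$. Lemma 5 also gives $|\mathbb P(\varepsilon\in I+\bar D)-p_I|\le\mathcal E$.

*Step 2: coverage.* We have $\Pi(\hat I)\ge1-\alpha+(K-1)\bar\eta$. Choose $x'$ with $\Pi_{x'}(\hat I)\ge\Pi(\hat I)>1/2$. Then $\hat I$ contains every median of $Z_{x'}$. Its endpoints are therefore bounded by $C\Omega$, where $\Omega=1+|\hat I|$. Recall that $s=K\bar\eta\Omega$.

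Suppose first that $s>T$. If $Z_{x'}\in\hat I$, then $|\varepsilon|\le C\Omega$. For every $x$ and large $K$,

$$|Z_x-Z_{x'}|\le T/2+Cr\Omega\le s .$$

Hence $\Pi_x(\hat I^{+s})\ge\Pi_{x'}(\hat I)\ge1-\alpha$.

Now suppose $s\le T$, so that (6) applies to $\hat I$. No translate of $\hat I$ has larger empirical mass. Hence $\Pi(\hat I\pm T)\le\Pi(\hat I)+2\bar\eta$, and the averaged form of (6) gives

$$|M'-M|\,T\le2\mathcal E+2\bar\eta\le4\mathcal E .$$

Apply (6) with $u=-s$ and $u'=s$. For every $x$,

$$\begin{aligned}\Pi_x(\hat I^{+s})&\ge p_I+(M+M')s-|M'-M|T/2-\mathcal E\\&\ge1-\alpha+(K-1)\bar\eta+K\bar\eta\Omega(M+M')-4\mathcal E .\end{aligned}$$

The constant in $\mathcal E$ does not depend on $K$, so this is at least $1-\alpha$ for large $K$.

*Step 3: length.* Put $\alpha'=\alpha-3K\bar\eta>0$. Let $I^*$ be a shortest closed interval with $\mathbb P(\varepsilon\in I^*)\ge1-\alpha'$, and let $w$ be its length. It contains every median of $\varepsilon$. Thus $I=I^*-\bar D$ has endpoints bounded by $C(1+w)$. Put $s^*=K\bar\eta(1+w)$.

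If $s^*>T$, then $\varepsilon\in I^*$ implies $Z_x\in I^{+s^*}$ for all $x$, as in Step 2. Hence $\Pi(I^{+s^*})\ge1-\alpha'$. If $s^*\le T$, Step 1 gives, for large $K$,

$$\Pi(I^{+s^*})\ge\mathbb P(\varepsilon\in I^*)+(M+M')s^*-2\mathcal E\ge1-\alpha'-K\bar\eta .$$

In both cases, $\widehat\Pi(I^{+s^*})\ge1-\alpha+K\bar\eta$. Therefore $|\hat I|\le w+2s^*$. Since $K\bar\eta<1/6$,

$$|\hat I^{+s}|\le w+CK\bar\eta(1+w).$$

Multiply by $\hat\sigma(x)\le\min\{L,(1+2r)\sigma(x)\}$, and use $\sigma(x)w=L^*_{\alpha'}(x)\le L^*_{\alpha-\Delta_n}(x)$. This proves (2) once the constant in $\Delta_n$ is large enough. The total failure probability is at most $3n^{-3}\le n^{-2}$. ∎

### A.4 Proof of Theorem 2

Constants in this section may depend on $\gamma$, and we may again take $n$ large. We use the following standard estimate. Suppose a response has bounded conditional variance, and its conditional mean is uniformly within $\zeta$ of a function $v$ in a fixed $\gamma$-Hölder ball. Then $n$ observations give an estimate of $v$ with uniform error at most

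$$C\{(\log n/n)^{\gamma/(2\gamma+d)}+\zeta\},\tag{7}$$

with probability at least $1-n^{-2}$.

To see this, split the sample into $C\log n$ blocks. In each block, fit a local polynomial at a point $x$ with bandwidth $h=(\log n/n)^{1/(2\gamma+d)}$. With probability tending to one, its weights $w_i$ reproduce polynomials and satisfy $\sum|w_i|\le C$ and $\sum w_i^2\le C\log n/(nh^d)$. By Chebyshev's inequality, its error obeys (7) with probability at least $0.9$. Take the median over blocks at each point of a polynomially fine grid, and extend by nearest neighbors. Hoeffding's inequality and a union bound prove the claim.

Apply (7), with $\beta$ in place of $\gamma$, to $Y$ in the first sample. This gives $\tilde\mu$ with error at most $C(\log n/n)^{\beta/(2\beta+d)}$. In the second sample, $\{Y-\tilde\mu(X)\}^2$ has conditional mean $\sigma^2+(\tilde\mu-\mu)^2$ and bounded conditional variance. Apply (7) again. Choose $\hat\sigma\in\mathcal H^\gamma(L)$, with $\hat\sigma\ge1/L$, whose square is closest to this estimate in the uniform norm, up to $1/n$. With probability at least $1-2n^{-2}$,

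$$\|\sigma/\hat\sigma-1\|_\infty\le r:=C\big\{(\log n/n)^{\gamma/(2\gamma+d)}+(\log n/n)^{2\beta/(2\beta+d)}\big\}.$$

Apply Theorem 1 to the remaining samples, with smoothness $\beta\wedge\gamma$ and a larger Hölder radius. The stated rate follows because

$$\frac{2\beta}{2\beta+d}\ge\frac{\beta}{\beta+d},\qquad \min\Big\{\frac{\gamma}{\gamma+d},\frac12\Big\}\ge\frac{\gamma}{2\gamma+d}.\qquad∎$$

### A.5 Proof of Theorem 3

Constants may depend on $(\alpha,d,\beta,\gamma)$. Choose $M\asymp h^{-d}$ disjoint cubes of side $h$, with centers $x_i$. Let $\varphi_i$ be translates of a rescaled smooth bump, supported on these cubes, with $0\le\varphi_i\le1$ and $\varphi_i(x_i)=1$.

Consider a null distribution and $M$ alternatives, where alternative $i$ changes the conditional law only on cube $i$. Let $\lambda_i$ be its likelihood ratio for one observation. For $i\ne i'$, we have $\mathbb E_0\lambda_i\lambda_{i'}=1$. The uniform mixture of the alternatives therefore has $\chi^2$ divergence from the null at most

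$$M^{-1}\max_i(\mathbb E_0\lambda_i^2)^n .\tag{8}$$

If (8) tends to zero, no test has error probability at most $1/3$ under the null and under every alternative.

*Part (a).*  Add $1$ to the response, so that the error density is $f(y)=e^{-y}\mathbf 1\{y\ge0\}$. Take $\mu=0$ under the null and $\mu_i=\tau\varphi_i$ under alternative $i$, where $\tau=c_0h^\beta$ and $c_0$ is small. Then

$$\mathbb E_0\lambda_i^2=\mathbb Ee^{\mu_i(X)}\le1+2\tau h^d .$$

For $h=(c'\log n/n)^{1/(\beta+d)}$ with small $c'$, (8) tends to zero.

Suppose $\delta\le\tau$, and let $I=[0,\log(1/\alpha)]$. If a set $S$ meets the two accuracy requirements at a point with location zero, then

$$\int_{S\triangle I}|f-\alpha|=\Big(\int_If-\int_Sf\Big)+\alpha(|S|-|I|)\le C\delta .$$

The integrand is bounded below by a positive constant on $[-\tau,\tau]$. On the accuracy event under the null, each $\widehat C(x_i)$ therefore contains all but measure $C\delta$ of $[0,\tau]$. Under alternative $i$, the set $\widehat C(x_i)$ contains measure at most $C\delta$ of $[0,\tau]$. If $C\delta<\tau/2$, this gives a test with both errors at most $1/3$, a contradiction.

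*Parts (b) and (c).* Let $w$ be the oracle length for a standard normal error, and suppose $\delta\le\tau$ for a small $\tau$. An accurate set has measure at most $w+C\delta$ when the standard deviation is $1$. It has measure at least $(1+\tau)w-C\delta$ when the standard deviation is $1+\tau$. Its size thus distinguishes the two cases if $\delta\le c\tau$.

For (c), take $\sigma_i=1+\tau\varphi_i$ with $\tau=c_0h^\gamma$. Then $\mathbb E_0\lambda_i^2\le1+C\tau^2h^d$, and (8) tends to zero for $h=(c'\log n/n)^{1/(2\gamma+d)}$.

For (b), use the single alternative with standard deviation $1+\tau$, where $\tau=c'n^{-1/2}$. Its $\chi^2$ divergence is at most $e^{Cc'^2}-1$. For small $c'$, the total variation distance is below $1/3$, which again rules out the test. ∎

### A.6 Proof of Theorem 4

Constants may depend on $q$. Use dyadic cubes of side $2^{-j}$ for $0\le j\le J$, where $2^{-J}\asymp(\log n/n)^{1/(\beta+d)}$. Put $\tau_j=2^{-j\beta}$.

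Let $\mathcal G$ contain the maps $g:[0,1]^d\to\mathbb R^q$ that are constant on level-$J$ cubes and have oscillation at most $L\tau_j$ on every level-$j$ cube. Let $\mu_J$ take the value of $\mu$ at the center of each level-$J$ cube. Then $\mu_J+c\in\mathcal G$ for all $c\in\mathbb R^q$. Define

$$\Gamma_Q(g,S)=\mathbb P\{X\in Q,\ Y\in g(X)+S\},$$

and let $\widehat\Gamma_Q$ be its empirical version. We omit $Q$ for the unit cube. Call $g,g'\in\mathcal G$ *close* on a level-$j$ cube if $\|g-g'\|\le5L\tau_j$ there.

*Step 1: uniform deviations.* The sets $Q\times S$ and $Q\times(S\setminus S')$, with $S,S'\in\mathcal S$, form a VC class. The relative VC inequality [Boucheron et al., 2005, Theorem 5.1] gives the following with probability at least $1-1/n$. Every set $E$ in the class has empirical deviation at most

$$C\big\{\sqrt{\mathbb P(E)\log n/n}+\log n/n\big\}.$$

By convexity and the diameter bound, $\operatorname{vol}\{(S+c)\setminus(S+c')\}\le C\|c-c'\|$. On a level-$i$ cube $Q'$, consider the difference of the indicators of two translates at distance $O(\tau_i)$. Its deviation is at most

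$$C\big\{(\tau_i2^{id}\log n/n)^{1/2}+2^{id}\log n/n\big\}|Q'| .$$

The factors in braces sum to at most $C\psi_n$ over $i\le J$.

Approximate $g$ on each level-$i$ cube by its value at one fixed point of that cube. Successive approximations differ by $O(\tau_i)$, and the approximation at level $J$ is exact. Telescoping gives, with $\zeta=C\psi_n$,

$$\big|(\widehat\Gamma_Q-\Gamma_Q)(g,S)-(\widehat\Gamma_Q-\Gamma_Q)(g',S)\big|\le\zeta|Q|,\qquad|(\widehat\Gamma-\Gamma)(g,S)|\le\zeta,\tag{9}$$

whenever $g$ and $g'$ are close on $Q$.

The function $G_S(u)=\mathbb P(\varepsilon\in S+u)$ is $C$-Lipschitz. Enlarge the constant in $\zeta$ so that a shift of size $L\tau_J$ changes $G_S$ by at most $\zeta/L$.

*Step 2: the procedure.* Call $(g,S)\in\mathcal G\times\mathcal S$ admissible if

$$\widehat\Gamma(g,S)\ge1-\alpha+(4LJ+2)\zeta,\qquad\widehat\Gamma_Q(g',S)\le\widehat\Gamma_Q(g,S)+2\zeta|Q|,$$

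the latter for every dyadic $Q$ and every $g'$ close to $g$ on $Q$. Return $g(x)+S$ for an admissible pair whose volume is within $1/n$ of the infimum. If there is none, return $\mathbb R^q$.

*Step 3: volume.* Suppose $G_S(0)\ge1-\alpha+(4LJ+4)\zeta$. Translate $S$ so that $G_S$ is maximal at zero. Then $\Gamma_Q(g',S)\le\Gamma_Q(\mu_J,S)+\zeta|Q|$ for all $g'$, and $\Gamma(\mu_J,S)\ge G_S(0)-\zeta$. By (9), the pair $(\mu_J,S)$ is admissible. This gives the volume bound.

*Step 4: coverage.* Let $(g,S)$ be admissible. Put $D=g-\mu$ and $H(x)=G_S(D(x))$, so that $H$ is the conditional coverage.

Let $Q$ be a dyadic cube with parent $Q^+$, and take $x'\in Q^+$. The map $g'=\mu_J+D(x')$ is close to $g$ on $Q$. Its conditional coverage is everywhere at least $H(x')-\zeta/L$. Admissibility, (9) and $\mathbb P(X\in Q)\ge|Q|/L$ give

$$H(x')\le\mathbb E\{H(X)\mid X\in Q\}+4L\zeta .$$

Thus $\sup_QH\ge\sup_{Q^+}H-4L\zeta$. Iterate along the cubes containing $x$, and note that $H$ varies by at most $\zeta$ on a level-$J$ cube. We obtain

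$$H(x)\ge\sup H-(4LJ+1)\zeta\ge\Gamma(g,S)-(4LJ+1)\zeta\ge1-\alpha .\qquad∎$$
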